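# How Slowly the Increments of a Viscosity-Type Extragradient Method Can Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity-type extragradient method of Ceng and Fong composes a splitting step with the $n$-th power of an asymptotically nonexpansive mapping. Their criterion for strong convergence is $x_{n+1}-x_n\to0$. We determine how slowly this criterion can be met in Hilbert spaces when the viscosity weights have order $1/n$ and the contraction is a gradient, for instance a constant. A nonnegative sequence $\{\xi_n\}$ is an eventual lower bound for $\|x_{n+1}-x_n\|$ in some problem if and only if

$$\sum_{k\ge0}\ \max_{2^k\le j<2^{k+1}}\ \sum_{2^j\le n<2^{j+1}}\xi_n^2<\infty .$$

In particular, $n^{-1/2}(\log\log n)^{-s}$ is such a bound exactly when $s>1/2$. The examples are linear and exist for every admissible constant choice of the remaining parameters. For these parameters and normalized linear problems, an increment of fixed small size at step $N$ first becomes possible in dimension of order $\log\log N$. Finally, when the remaining parameters are constant, no admissible viscosity weights give a rate that is uniform over problems.

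## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. The variational inequality problem (VIP) for $A:C\to H$ asks for $z\in C$ with $\langle Az,x-z\rangle\ge0$ for all $x\in C$. Korpelevich's extragradient method [7] treats it by two projected steps per iteration. Many later schemes adapt this idea to the problem of finding

$$z\in\Omega:=\operatorname{Fix}(T)\cap(A+B)^{-1}0. \tag{1.1}$$

Here $T:C\to C$, the operator $B$ is maximal monotone with domain in $C$, and $A$ is $\alpha$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. We always assume $\Omega\ne\emptyset$.

For nonexpansive $T$, Sunthrayuth and Cholamjiak [12] combined an extragradient step with a viscosity step. Ceng and Fong [2] allowed $T$ to be asymptotically nonexpansive: $\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|$ with $0\le\theta_n\to0$. Like Schu [11], they apply $T^n$ at step $n$. With a $\delta$-contraction $f:C\to C$ and $J_s=(I+sB)^{-1}$, their method is

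$$\begin{cases}y_n=\sigma_nx_n+(1-\sigma_n)J_{\lambda_n}(x_n-\lambda_nAx_n),\\ z_n=J_{\lambda_n}\big(x_n-\lambda_nAy_n+r_n(y_n-x_n)\big),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n,\end{cases} \tag{1.2}$$

where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$. In a Hilbert space their hypotheses are:

- **(C1)** $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$;
- **(C2)** $0<\inf\beta_n\le\sup\beta_n<1$, $\sigma_n\ge0$ and $\sup\sigma_n<1$;
- **(C3)** $r_n\in(0,1)$, $\inf\lambda_n>0$ and $\sup\lambda_n/r_n<2\alpha$;
- **(C4)** $T^nx_n-T^{n+1}x_n\to0$.

Under them, [2, Theorem 3.1] states that $\{x_n\}$ converges strongly to a distinguished point of $\Omega$ if and only if $x_{n+1}-x_n\to0$. The example in [2] has constant $\beta_n,\sigma_n,r_n,\lambda_n$, a multiple of the identity as $f$, and weights satisfying

- **(H)** $0<\inf_{n\ge1}n\alpha_n\le\sup_{n\ge1}n\alpha_n<\infty$.

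It is natural to ask what rate can be attached to this criterion. For iterations without powers the theory is well developed. Sabach and Shtern [10] obtained the rate $O(1/n)$ for the viscosity iteration of a nonexpansive mapping, and Lieder [9] found the tight residual bound for Halpern's iteration. Uniform rates for more elaborate schemes appear in [3, 8].

With powers, less is known. For Schu's iteration, Kohlenbach and Lambov [5] and Kohlenbach and Leuştean [6] obtained bounds on metastability rather than rates of convergence. As noted in [6], uniform effective rates were ruled out in [5] for the wider class of asymptotically weakly quasi-nonexpansive mappings. We know of no earlier lower bound for (1.2).

In this paper we characterize all attainable lower bounds for the increments of (1.2), assuming (H) and that $f$ is a gradient. Put $I_j=\{n:2^j\le n<2^{j+1}\}$ and

$$\mathcal E(\xi)=\sum_{k\ge0}\ \max_{2^k\le j<2^{k+1}}\ \sum_{n\in I_j}\xi_n^2 .$$

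Theorem 3.1 shows that $\xi$ is attainable exactly when $\mathcal E(\xi)<\infty$. Theorem 3.3 finds the dimension needed for a large late increment in a linear problem. Theorem 3.4 shows that other weights $\alpha_n$ do not restore a uniform rate. All the examples have constant $\beta_n,\sigma_n,r_n,\lambda_n$, and they satisfy every hypothesis of [2].

The examples use the exponent $n$ as a clock. We choose an orthogonal $T$ whose powers come close to the identity as $n$ approaches a prescribed time. A weak coupling in $A$ then carries the iterate through a chain of faster and faster rotation planes, with little loss of norm. The idea of following a moving null vector along a chain comes from adiabatic passage in quantum physics [13]. Our summation by parts is a discrete form of the classical argument for the adiabatic theorem [4]. Orthogonal sums are a standard source of slow convergence; see [1].

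## 2. Preliminaries

Intervals of indices are intervals of integers. We write $X\lesssim Y$ or $X=O(Y)$ when $|X|$ is at most a constant multiple of $Y$. The first lemma is Abel's inequality.

**Lemma 2.1.** *Suppose that $|\sum_{n\in I'}v_n|\le V$ for every subinterval $I'$ of a finite interval $I$. If $\{w_n\}$ is monotone and of constant sign on $I$, then $|\sum_{n\in I'}w_nv_n|\le V\max_I|w_n|$ for every such $I'$.*

Put $R_s=J_s(I-sA)$ and $Y_n=\sigma_nI+(1-\sigma_n)R_{\lambda_n}$. Then $z_n=G_nx_n$, where

$$G_n=J_{\lambda_n}\Big((1-r_n)I+r_n\big(I-\tfrac{\lambda_n}{r_n}A\big)Y_n\Big).$$

**Lemma 2.2.** *Assume (C2) and (C3). There is $c>0$ such that, for all $x,z\in C$ and all $n$:*

(i) $\|x-R_sx\|\le\|x-R_tx\|\le\frac ts\|x-R_sx\|$ *for* $0<s\le t$;

(ii) $\|x-G_nx\|\le2\|x-R_{\lambda_n}x\|$;

(iii) $\|G_nx-G_nz\|^2\le\|x-z\|^2-c\|(x-R_{\lambda_n}x)-(z-R_{\lambda_n}z)\|^2$.

*Proof.* Let $v=x-R_sx$ and $v'=x-R_tx$. Monotonicity of $B$ gives $\langle v/s-v'/t,\,v'-v\rangle\ge0$. Hence $(\|v\|/s-\|v'\|/t)(\|v'\|-\|v\|)\ge0$, which is (i).

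Next, we have

$$\|(I-sA)x-(I-sA)z\|^2\le\|x-z\|^2-(2\alpha/s-1)\|sAx-sAz\|^2. \tag{2.1}$$

Thus $I-\frac{\lambda_n}{r_n}A$ is nonexpansive, and $\|G_nx-R_{\lambda_n}x\|\le r_n\|Y_nx-x\|\le\|x-R_{\lambda_n}x\|$. This gives (ii).

By (2.1) and firm nonexpansiveness of $J_{\lambda_n}$, inequality (iii) holds with $R_{\lambda_n}$ in place of $G_n$ and with the constant $c_n=\frac12\min\{1,2\alpha/\lambda_n-1\}$. Convexity of $\|\cdot\|^2$, used twice, gives (iii) with $c=\inf r_n(1-\sigma_n)c_n>0$. $\square$

Write $R=R_{\inf\lambda_n}$ and

$$\operatorname{res}(z)=\|z-Rz\|+\|z-Tz\|,\qquad \rho_n=\|x_n-Rx_n\|+\|x_n-T^nx_n\|.$$

**Lemma 2.3.** *Assume (C1)–(C3). Then $\{x_n\}$ is bounded. Let $D\subset C$ be a bounded set containing $\{x_n\}$ and a point $p\in\Omega$. There are $c_1,C_1>0$ such that, for all $n$, all $z\in D$ and all finite intervals $I$,*

$$\|x_{n+1}-x_n\|\lesssim\rho_n+\alpha_n,\qquad \operatorname{res}(x_n)\lesssim\rho_n+\rho_{n+1}+\alpha_n, \tag{2.2}$$

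$$\begin{aligned}\|x_{n+1}-z\|^2+c_1\rho_n^2\le{}&(1+C_1\theta_n)\|x_n-z\|^2+2\alpha_n\langle x_n-f(x_n),z-x_n\rangle\\&+C_1\big(\alpha_n^2+(n+1)\operatorname{res}(z)\big),\end{aligned} \tag{2.3}$$

$$\sum_{n\in I}\rho_n^2\lesssim1+\sum_{n\in I}\alpha_n. \tag{2.4}$$

*Proof.* Boundedness follows from (C1) and

$$\|x_{n+1}-p\|\le(1-(1-\delta)\alpha_n+\theta_n)\|x_n-p\|+\alpha_n\|f(p)-p\|.$$

Put $w_n=T^nG_nx_n$. The powers of $T$ are uniformly Lipschitz, so Lemma 2.2 shows that $\rho_n$ is comparable to $\|x_n-Rx_n\|+\|x_n-w_n\|$. This gives the first estimate in (2.2). The second follows from

$$\|x_n-Tx_n\|\le\|x_n-T^{n+1}x_n\|+\|T^{n+1}x_n-Tx_n\|\lesssim\rho_{n+1}+\|x_{n+1}-x_n\|+\rho_n.$$

The quantity $\|T^nG_nz-z\|$ is bounded and is $O((n+1)\operatorname{res}(z))$. Lemma 2.2 therefore yields

$$\|w_n-z\|^2\le(1+O(\theta_n))\|x_n-z\|^2-c\|x_n-Rx_n\|^2+O((n+1)\operatorname{res}(z)).$$

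For $\bar x_n=\beta_nx_n+(1-\beta_n)w_n$ we have

$$\|\bar x_n-z\|^2=\beta_n\|x_n-z\|^2+(1-\beta_n)\|w_n-z\|^2-\beta_n(1-\beta_n)\|x_n-w_n\|^2.$$

Since $x_{n+1}=\bar x_n+\alpha_n(f(x_n)-w_n)$, we also have

$$\|x_{n+1}-z\|^2=\|\bar x_n-z\|^2+2\alpha_n\langle x_n-f(x_n),z-x_n\rangle+O(\alpha_n\rho_n+\alpha_n^2).$$

Absorbing $\alpha_n\rho_n$ by Young's inequality gives (2.3). Summing (2.3) with $z=p$ gives (2.4). $\square$

## 3. Main results

We say that the parameters are *constant* if $(\beta_n,\sigma_n,r_n,\lambda_n)=(\beta,\sigma,r,\lambda)$ for all $n$, with (C2) and (C3) satisfied. We then write $G=G_n$ and $\gamma=1-\beta$.

An *orthogonal instance* is a problem in which $C=H$, $B=0$, $T$ is a linear orthogonal operator, $A$ is linear and $\alpha$-inverse-strongly monotone, and $f\equiv u=x_0$. For such a problem $0\in\Omega$, $\theta_n=0$ and $\|x_n\|\le\|u\|$. If $\|u\|\le1$ and the parameters are constant, the constants of Lemma 2.3, with $D$ the unit ball, depend only on $\alpha,\beta,\sigma,r,\lambda$.

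**Theorem 3.1.** *Assume (H).*

(a) *Suppose that (C1)–(C3) hold and that $f$ is the gradient of a real function. Then*

$$\mathcal E\big(\{\|x_{n+1}-x_n\|+\|x_n-Tx_n\|\}\big)<\infty.$$

(b) *Fix any constant parameters, and let $\xi_n\ge0$ satisfy $\mathcal E(\xi)<\infty$. Then there is an orthogonal instance in $\ell^2$ such that, for all large $n$,*

$$\|x_{n+1}-x_n\|\ge\xi_n\quad\text{and}\quad\|x_n-Tx_n\|\ge\xi_n.$$

Part (a) implies (C4) and $x_{n+1}-x_n\to0$. In particular, the instances in (b) satisfy (C4).

*Proof of (a).* The mapping $I-f$ is the gradient of a function $h$ which is bounded on $D$ and satisfies

$$\langle x-f(x),z-x\rangle\le h(z)-h(x)-\tfrac{1-\delta}2\|z-x\|^2.$$

The function $\phi(s)=\inf\{h(z):z\in D,\ \operatorname{res}(z)\le s\}$ is bounded and nonincreasing. For large $j$ put

$$N=2^j,\qquad \Delta_j=\phi(N^{-3})-\phi(N^{-1/8})\ge0.$$

Choose $z\in D$ with $\operatorname{res}(z)\le N^{-3}$ and $h(z)\le\phi(N^{-3})+1/N$. Distinguishing whether or not $\operatorname{res}(x_n)\le N^{-1/8}$, we get

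$$h(z)-h(x_n)\le\Delta_j+1/N+O\big(N^{1/4}\operatorname{res}(x_n)^2\big).$$

By (2.2), (2.4) and (H), the sum of $\operatorname{res}(x_n)^2$ over each dyadic block is $O(1)$. Hence $\sum_{n\ge\sqrt N}\alpha_n\operatorname{res}(x_n)^2\lesssim N^{-1/2}$.

Put $\Gamma_n=\|x_n-z\|^2$. Since $\theta_n/\alpha_n\to0$, inequality (2.3) gives

$$\Gamma_{n+1}+c_1\rho_n^2\le\big(1-\tfrac{1-\delta}2\alpha_n\big)\Gamma_n+2\alpha_n\Delta_j+\eta_n\qquad(\sqrt N\le n<2N),$$

where $\eta_n\ge0$ and $\sum\eta_n\lesssim N^{-1/4}$. Iterating from $\lceil\sqrt N\rceil$ to $N$ and using (H), we obtain $\Gamma_N\lesssim\Delta_j+N^{-c}$ for some fixed $c\in(0,1/4]$. Summing over $I_j$ then gives

$$\sum_{n\in I_j}\rho_n^2\lesssim\Delta_j+2^{-cj}.$$

Let $\phi_k=\phi(2^{-2^k})$, a bounded nondecreasing sequence. If $2^k\le j<2^{k+1}$, then $\Delta_j\le\phi_{k+3}-\phi_{k-3}$. These bounds telescope, so $\mathcal E(\rho)<\infty$. Finiteness of $\mathcal E$ is preserved by sums and by a shift of the index, and $\mathcal E(\{\alpha_n\})<\infty$. Now (a) follows from (2.2). $\square$

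All our lower bounds come from the next proposition. In it, a single starting vector produces large increments at several prescribed times. Condition (H) is not assumed.

**Proposition 3.2.** *Fix constant parameters and $\Lambda\ge3$. There are $\tau_*>1$ and $c_*>0$, depending only on $\alpha,\beta,\sigma,r,\lambda,\Lambda$, with the following property.*

*Let $\ell\ge2$ and $\tau_i=\tau^{(2/3)^{i-1}}$, where $\tau_\ell\ge\tau_*$. Let $\mathcal N$ be a nonempty set of at most $\log\tau$ integers which either lies in $[\tau^{1.3},\tau^{1.35}]$ or consists of one integer $N\ge\tau^{1.95}$. Suppose that each $N\in\mathcal N$ has a window of indices $W_N=[N-L_N,N)$, with $L_N\le\tau^{1.5}$, such that*

$$3\le\sum_{n\in W_N}\alpha_n\le\Lambda,\qquad\sum_{N-10\tau\le n<N}\alpha_n\le\frac1{100},\qquad\max_{n\in W_N}\alpha_n\le\frac1{\tau_*}, \tag{3.1}$$

*and $|n-N'|\ge\tau^{1.3}$ for all $n\in W_N$ and $N'\in\mathcal N\setminus\{N\}$.*

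*Then there is an orthogonal instance of dimension $1+2(\ell+1)|\mathcal N|$, with $\|u\|=1$, such that for every $N\in\mathcal N$,*

$$\|x_N-Tx_N\|\ge c_*\tau_\ell^{-2},\qquad\|x_{N+1}-x_N\|\ge c_*\tau_\ell^{-2}-2\alpha_N.$$

*Proof.* Implied constants depend only on $\alpha,\beta,\sigma,r,\lambda,\Lambda$, and $\tau_*$ is taken large in terms of them. We divide the proof into five steps.

**Step 1. We construct the instance.** Take an orthonormal basis consisting of $u=e_0$ and, for each $N\in\mathcal N$, a *chain* of vectors $e_i^N,g_i^N$ with $1\le i\le\ell+1$. All chains share $e_0$. We omit the superscript when the chain is understood.

For $1\le i\le\ell$ choose $\omega_i$ and $\nu_i$, and define $\varepsilon_i$, so that

$$\tau_i^{-1.9}\le\omega_i\le2\tau_i^{-1.9},\qquad \omega_iN-\nu_i\in2\pi\mathbb Z,\qquad\varepsilon_i=\omega_i\tau_i.$$

If $i\ge2$, or if $N\ge\tau^{1.95}$, then $N\ge2\pi\tau_i^{1.9}$, and we take $\omega_i\in(2\pi/N)\mathbb Z$ and $\nu_i=0$. In the remaining case we take $\omega_1=\tau^{-1.9}$ and $\nu_1=\omega_1N$. Finally, put $\omega_{\ell+1}=\nu_{\ell+1}=0$ and $\varepsilon_{\ell+1}=\tau_\ell^{-2}$. Thus, for $1\le i\le\ell$,

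$$\varepsilon_i\lesssim\tau_i^{-0.9},\qquad\varepsilon_{i+1}\lesssim\tau_i^{-0.6},\qquad0\le\nu_i\le\tau_i^{-0.55}.$$

Let $Z_i$ send $e_i$ to $g_i$ and $g_i$ to $-e_i$. Let $Q_i$ send $e_{i-1}$ to $g_i$ and $g_i$ to $-e_{i-1}$. Both vanish on the other basis vectors. Summing over all chains and all $1\le i\le \ell+1$, define

$$T=\exp\Big(\sum\omega_iZ_i\Big),\qquad K=\sum(\varepsilon_iQ_i-\nu_iZ_i).$$

Then $T$ is orthogonal and $K$ is skew. The planes of the $Q_i$ with $i\ge2$ are mutually orthogonal, as are those of the $Z_i$. Moreover $\|Ke_0\|\lesssim\sqrt{\log\tau}\,\tau^{-0.9}$. Hence $\|K\|\lesssim\tau_\ell^{-0.55}$.

With $\kappa=\lambda(1+r(1-\sigma))$, set

$$A=-\kappa^{-1}K-2\alpha\kappa^{-2}K^2.$$

We have $\langle Ax,x\rangle=2\alpha\kappa^{-2}\|Kx\|^2$. Since $Kx\perp K^2x$ and $\|K\|$ is small,

$$\kappa^{-2}\|Kx\|^2\le\|Ax\|^2\le2\kappa^{-2}\|Kx\|^2.$$

So $A$ is $\alpha$-inverse-strongly monotone, and $\|Kx_n\|\lesssim\rho_n$. Also,

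$$G=I-\kappa A+(1-\sigma)\lambda^2A^2=I+K+K^2E,$$

where $E$ is a polynomial in $K$ with $\|E\|\lesssim1$.

**Step 2. We write the iteration in coordinates.** Fix $N\in\mathcal N$. Until the end of the proof, all sums over $n$ are over subsets of $W=W_N$. By (2.4), (3.1) and the Cauchy–Schwarz inequality,

$$\sum_W\rho_n^2\lesssim1,\qquad\sum_W\alpha_n\rho_n\lesssim\tau_*^{-1/2}. \tag{3.2}$$

Consider the chain of any $N'\in\mathcal N$, and put

$$m=N'-n,\qquad a_i=a_i(n)=\langle x_n,e_i\rangle,\qquad b_i=b_i(n)=\langle x_n,g_i\rangle.$$

We claim that, if $1\le i\le\ell$ and $\omega_i|m|\le2$, then

$$a_i(n+1)=(1-\alpha_n)a_i+\gamma(\omega_imb_i-\varepsilon_{i+1}b_{i+1})+O\big((\omega_i|m|+\varepsilon_{i+1}+\nu_i+\alpha_n)\rho_n\big), \tag{3.3}$$

$$b_i(n+1)=(1-\alpha_n)b_i+\gamma(\varepsilon_ia_{i-1}-\omega_ima_i)+O\big((\omega_i|m|+\varepsilon_i+\nu_i+\alpha_n)\rho_n\big). \tag{3.4}$$

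We also claim that, for every $n$,

$$a_0(n+1)=(1-\alpha_n)a_0+\alpha_n-\gamma\sum_{N'\in\mathcal N}\varepsilon_1^{N'}b_1^{N'}+O\big((\tau^{-0.8}+\alpha_n)\rho_n\big). \tag{3.5}$$

Indeed, we have

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ne_0+(\gamma-\alpha_n)(T^nG-I)x_n,$$

$$T^nG-I=(T^n-I)+K+K^2E+(T^n-I)(G-I).$$

On the plane of $e_i$ and $g_i$, the operator $T^n$ is the rotation through $\varphi=\nu_i-\omega_im$, and $|\varphi|\le3$. On this range of angles,

$$|e^{\mathrm i\varphi}-1-\mathrm i\varphi|\lesssim|\varphi|\,|e^{\mathrm i\varphi}-1|.$$

So in this plane, replacing $(T^n-I)x_n$ by $\varphi Z_ix_n$ costs $O(|\varphi|\rho_n)$. The term $(T^n-I)(G-I)x_n$ has the same bound. For any vector $v$,

$$|\langle K^2Ex_n,v\rangle|=|\langle EKx_n,Kv\rangle|\lesssim\|Kv\|\rho_n.$$

The terms containing $\nu_i$ cancel in $\varphi Z_i+K$, and (3.3) and (3.4) follow. Since $Te_0=e_0$, we obtain (3.5) in the same way.

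**Step 3. We bound the flow through a link that is far from its transfer time.** For the chain of $N'$ and $M\ge1$, let $F_i(M)$ be the supremum of $|\sum_{n\in I}\varepsilon_ib_i(n)|$ over intervals $I\subset W$ on which $M\le|m|\le2M$. Write $t=\tau_i$. We claim that

$$F_i(M)\lesssim t^{-1/30}\big(1+Mt^{-3/2}\big) \tag{3.6}$$

if $2\le i\le\ell$ and $t^{1.3}\le M\le t^3$, and also if $i=1$ and $t^{1.3}\le M\le t^{1.5}$.

We first prove a rougher bound. For $2\le i\le\ell$ and $1\le M\le\tau_i^3$,

$$F_i(M)\lesssim\begin{cases}\tau_iM^{-1/2},&\omega_iM\le1,\\ \varepsilon_iM^{2/3},&\omega_iM>1.\end{cases} \tag{3.7}$$

Let $d(m)=\operatorname{dist}(\omega_im,2\pi\mathbb Z)$. Since $\nu_i=0$, we have $|b_i|\lesssim\min\{1,\rho_n/d(m)\}$. If $\omega_iM\le1$, then $d(m)\ge\omega_iM$, and (3.7) follows from (3.2) and Cauchy–Schwarz.

Suppose that $\omega_iM>1$. For each $s\ge\omega_i$, only $O(Ms)$ of the integers $m$ with $M\le|m|\le2M$ satisfy $d(m)\le s$. Take $s_0=M^{-1/3}\ge\omega_i$. Dyadic summation gives $\sum_{d(m)>s_0}d(m)^{-2}\lesssim M/s_0$. Therefore

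$$\sum|b_i|\lesssim Ms_0+(M/s_0)^{1/2}\lesssim M^{2/3},$$

which proves (3.7).

We turn to (3.6). If $\omega_iM>1$, then $i\ge2$ and $M\gtrsim t^{1.9}$. In this case (3.7) gives $F_i(M)\lesssim t^{-0.9-1.9/3}M$, which implies (3.6).

If $\omega_iM\le1$, then $t^{1.3}\le M\le t^{1.9}$, and $F_{i+1}(M)\lesssim t^{-0.6}M^{2/3}$. This follows from (3.7) when $i<\ell$, and from $F_{\ell+1}(M)\lesssim t^{-2}M$ when $i=\ell$. Sum (3.3) over an interval $I$ admissible for $F_i(M)$. The differences $a_i(n+1)-a_i(n)$ telescope, and so

$$\Big|\sum_I\omega_imb_i\Big|\lesssim1+F_{i+1}(M)+(\omega_iM+t^{-0.55})M^{1/2}\lesssim t^{-0.6}M^{2/3}+\omega_iM^{3/2}.$$

Since $\varepsilon_ib_i=(t/m)\,\omega_imb_i$, Lemma 2.1 yields

$$F_i(M)\lesssim t^{0.4}M^{-1/3}+t^{-0.9}M^{1/2}.$$

The first term is at most $t^{-1/30}$, and the second equals $t^{-0.15}(Mt^{-3/2})^{1/2}$. This proves (3.6).

**Step 4. We show that the iterate follows a vector moving from $e_{i-1}$ to $e_i$.** We now use the chain of $N$ itself, so that $m=N-n$. Set

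$$M_1=L_N,\qquad M_i=\lfloor\tau_i^{1.3}\rfloor\quad(2\le i\le\ell),\qquad M_{\ell+1}=0.$$

By (3.1), $M_1>10\tau>M_2$. The intervals $P_i=\{n:M_{i+1}<m\le M_i\}$, $1\le i\le\ell$, partition $W$.

Fix $i$ and write $t=\tau_i$. On $P_i$ we have $m\le t^{1.5}$, so (3.3) and (3.4) apply at level $i$, and at level $i-1$ if $i\ge2$. Define

$$S=\sqrt{m^2+t^2},\qquad\cos\vartheta_n=m/S,\qquad\sin\vartheta_n=t/S,$$

$$p_n^{(i)}=a_{i-1}\cos\vartheta_n+a_i\sin\vartheta_n,\qquad q_n=a_{i-1}\sin\vartheta_n-a_i\cos\vartheta_n.$$

Let $\chi_n=\cos\vartheta_n$ if $i=1$, and $\chi_n=0$ otherwise. We claim that, for $n\in P_i$ and every interval $I\subset P_i$,

$$p_{n+1}^{(i)}=(1-\alpha_n)p_n^{(i)}+\alpha_n\chi_n+v_n,\qquad\Big|\sum_Iv_n\Big|\lesssim t^{-1/50}+\sum_I\alpha_n\rho_n. \tag{3.8}$$

Insert (3.3), and also (3.5) if $i=1$, into $a_{i-1}(n+1)\cos\vartheta_n+a_i(n+1)\sin\vartheta_n$. The two terms containing $b_i$ cancel, because $\varepsilon_i\cos\vartheta_n=\omega_im\sin\vartheta_n$. Apart from $O(\alpha_n\rho_n)$, four contributions to $v_n$ remain.

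*(1) The next link* contributes $-\gamma\varepsilon_{i+1}b_{i+1}\sin\vartheta_n$. If $i<\ell$, then $m>\tau_{i+1}^{1.3}$ on $P_i$. Estimate (3.6) at level $i+1$ reads $F_{i+1}(M)\lesssim t^{-1/45}(1+M/t)$. The factor $\sin\vartheta_n$ is monotone and at most $\min\{1,t/m\}$. Applying Lemma 2.1 on $O(\log t)$ dyadic ranges bounds the sum by $O(t^{-1/45}\log t)$. If $i=\ell$, the sum is $O(t^{-2}t^{1.3})$.

*(2) The previous plane, or the other chains.* If $i\ge2$, the term is $\gamma\omega_{i-1}mb_{i-1}\cos\vartheta_n$. Its sum is $O(\omega_{i-1}M_i^2)=O(t^{-0.25})$.

If $i=1$, the term is $-\gamma\cos\vartheta_n\sum_{N'\ne N}\varepsilon_1^{N'}b_1^{N'}$. Here $t^{1.3}\le|N'-n|\le t^{1.35}$, and there are at most $\log t$ chains. By (3.6) and Lemma 2.1, its sum is $O(t^{-1/30}\log^2t)$.

*(3) The remainders in (3.3) and (3.5).* For $i\ge2$ we have $\omega_{i-1}m+\varepsilon_i+\nu_{i-1}\lesssim t^{-0.8}$. For every $i$ we have $\omega_im\sin\vartheta_n\le\varepsilon_i$. So the remainders contribute

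$$O\big((t^{-0.8}+t^{-0.55}\sin\vartheta_n)\rho_n\big).$$

Since $|P_i|\le t^{1.5}$ and $\sum\sin^2\vartheta_n\lesssim t$, Cauchy–Schwarz bounds their sum by $O(t^{-0.05})$.

*(4) The change of angle.* We have $\vartheta_{n+1}-\vartheta_n=tS^{-2}+O(tS^{-3})$. By (2.2), replacing $\vartheta_n$ by $\vartheta_{n+1}$ contributes

$$-tS^{-2}q_n+O\big(tS^{-3}+tS^{-2}(\rho_n+\alpha_n)\big).$$

The remainder has sum $O(t^{-1/2})$. For the main term, note that $\varepsilon_ia_{i-1}-\omega_ima_i=\omega_iSq_n$. Hence (3.4) gives

$$tS^{-2}q_n=\frac{t}{\gamma\omega_iS^3}\Big(b_i(n+1)-(1-\alpha_n)b_i(n)+O\big((\omega_iS+\nu_i+\alpha_n)\rho_n\big)\Big).$$

The factor in front is monotone and is $O(t^{-0.1}\sin^3\vartheta_n)$. By Lemma 2.1, the terms containing $b_i$ have sum $O(t^{-0.1})$. What is left is $O\big((tS^{-2}+t^{-0.55}\sin\vartheta_n+\alpha_n)\rho_n\big)$, which has already been estimated.

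This proves (3.8).

**Step 5. We claim that $a_\ell(N)\ge3/4$, and conclude.** Put $p_n=p_n^{(i)}$ for $n\in P_i$, and $p_N=p_N^{(\ell)}=a_\ell(N)$. At the time when $m=M_{i+1}$, with $i<\ell$, both $p_n^{(i)}$ and $p_n^{(i+1)}$ equal $a_i(n)+O(\tau_i^{-2/15})$.

Absorbing these jumps into the error, we obtain on all of $W$

$$p_{n+1}=(1-\alpha_n)p_n+\alpha_n\chi_n+\tilde v_n.$$

By (3.2) and (3.8), the sum of $\tilde v_n$ over any subinterval is

$$O\Big(\sum_{i=1}^\ell\tau_i^{-1/50}+\tau_*^{-1/2}\Big)=O(\tau_*^{-1/50}).$$

The constant does not depend on $\ell$, since $\tau_i\ge2\tau_{i+1}$.

Let $\Pi_n=\prod_{n<k<N}(1-\alpha_k)$. This sequence is monotone, and $\sum_W\Pi_n\alpha_n\le1$. Solving the recursion gives

$$1-p_N=(1-p_{N-L_N})\prod_W(1-\alpha_n)+\sum_W\Pi_n\alpha_n(1-\chi_n)-\sum_W\Pi_n\tilde v_n.$$

When $m>10\tau$, we have $n\in P_1$ and $1-\chi_n\le1/100$. By (3.1) and Lemma 2.1, it follows that

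$$1-p_N\le2e^{-3}+\tfrac2{100}+O(\tau_*^{-1/50})\le\tfrac14.$$

Thus $a_\ell(N)\ge3/4$, and $\|x_N-Tx_N\|\ge\frac32\sin(\omega_\ell/2)\gtrsim\tau_\ell^{-2}$. Finally, $T$ fixes $g_{\ell+1}$, so

$$\langle T^NGx_N-x_N,g_{\ell+1}\rangle=\varepsilon_{\ell+1}\big(a_\ell(N)+O(\|K\|)\big)\ge\tfrac12\tau_\ell^{-2}.$$

The remaining assertion follows from

$$x_{N+1}-x_N=\gamma(T^NGx_N-x_N)+\alpha_N(u-T^NGx_N).\qquad\square$$

*Proof of Theorem 3.1(b).* By (H), there are an integer $m_0\ge1$ and a number $\Lambda$ such that, for all large $N$, the window

$$W_N=[\lceil2^{-m_0}N\rceil,N) \tag{3.9}$$

satisfies the first condition in (3.1).

For each large $k$, cut $[2^k,2^{k+1})$ into $100$ equal parts, and split the integers of each part by their residue modulo $m_0+2$. This gives at most $100(m_0+2)$ nonempty groups $\mathcal J$. Each satisfies $\max\mathcal J\le1.01j_0$, where $j_0=\min\mathcal J$.

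Fix a group and put $\tau=2^{3j_0/4}$. A *selection* is a set $\mathcal N=\{N_j:j\in\mathcal J\}$ with $N_j\in I_j$. For large $k$, every selection lies in $[\tau^{4/3},\tau^{1.35}]$ and has at most $\log\tau$ elements. The other two conditions in (3.1) follow from (H). The spacing modulo $m_0+2$ puts each window at distance at least $\tau^{4/3}$ from the other selected times.

Apply Proposition 3.2 with the largest $\ell$ for which $\tau_\ell\ge\tau_*$. Then $\tau_\ell<\tau_*^{3/2}$. So for large $k$, each selection has an instance with $\|u\|=1$ in which both quantities are at least $c_0:=c_*\tau_*^{-3}/2$ at every selected time.

Let $E_{\mathcal J}=\max_{j\in\mathcal J}\sum_{n\in I_j}\xi_n^2$, and discard the groups with $E_{\mathcal J}=0$. On each $I_j$ choose a probability distribution giving $n$ mass at least $\xi_n^2/E_{\mathcal J}$. Let $\mathbb P$ be the product distribution on selections. In the instance for $\mathcal N$, multiply $u$ by

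$$c_0^{-1}\big(E_{\mathcal J}\,\mathbb P(\mathcal N)\big)^{1/2}.$$

The iterates are multiplied by the same factor.

Take the orthogonal sum over all groups and selections. If its dimension is finite, add a copy of $\ell^2$ on which $T=I$, $A=0$ and $u=0$. The result is an orthogonal instance in $\ell^2$, because

$$\|u\|^2=c_0^{-2}\sum_{\mathcal J}E_{\mathcal J}\le100(m_0+2)c_0^{-2}\,\mathcal E(\xi)<\infty.$$

For $j\in\mathcal J$ and $n\in I_j$, we have

$$\|x_{n+1}-x_n\|^2\ge E_{\mathcal J}\,\mathbb P(N_j=n)\ge\xi_n^2.$$

The same estimate holds for $\|x_n-Tx_n\|^2$. $\square$

We next ask how many dimensions a large late increment requires. Let $\mathcal W_d(N)$ be the supremum of $\|x_{N+1}-x_N\|$ over the following problems: $C=H=\mathbb R^d$, $T$ is linear and nonexpansive, $A$ is linear, $B$ has a linear graph, and $f\equiv u=x_0$ with $\|u\|\le1$.

**Theorem 3.3.** *Assume (H) and fix constant parameters. There are $c_2,C_2,N_0>0$, independent of $d$, such that for $d\ge9$ and $N\ge N_0$,*

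$$c_2\,N^{-(2/3)^{d/2-4}}\le\mathcal W_d(N)\le C_2\,N^{-13^{-2d-1}}.$$

*Consequently, for each sufficiently small $\epsilon>0$, the least $d$ with $\mathcal W_d(N)\ge\epsilon$ has order $\log\log N$ as $N\to\infty$.*

*Proof.* For the lower bound, use Proposition 3.2 with $\mathcal N=\{N\}$, $\tau=N^{3/4}$ and the window (3.9). Take the largest $\ell\le\lfloor(d-3)/2\rfloor$ with $\tau_\ell\ge\tau_*$. For large $N$ we have $\ell\ge3$. Hence

$$\tau_\ell^{-2}=N^{-(2/3)^{\ell-2}}\ge N^{-2/3},$$

and $2\alpha_N$ is negligible. Either $\ell-2\ge d/2-4$, or $\tau_\ell^{-2}>\tau_*^{-3}$. Both cases give the lower bound.

For the upper bound, note that the constants in Lemma 2.3 are uniform over these problems. Consider the linear maps

$$L_1x=x-Tx,\qquad L_2x=(x-Tx,\ x-Rx,\ x-T^Nx).$$

Together they have at most $2d$ singular values. The intervals $(s^{13},s)$, for $s=N^{-13^{-h}}$ and $1\le h\le2d+1$, are disjoint. Fix one that contains no singular value.

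Let $V_i$ be spanned by the right singular vectors of $L_i$ whose singular values are at most $s^{13}$. Then

$$\operatorname{dist}(x,V_i)\le\|L_ix\|/s,\qquad\|L_iv\|\le s^{13}\|v\|\quad(v\in V_i).$$

Put $M=\lceil s^{-6}\rceil$. Since $1/N\le s^{13}$, we have $M\le N/2$ and $\sum_{k=N-M}^N\alpha_k\lesssim s^7$. By (2.4), some $n\in[N-M,N)$ satisfies $\rho_n+\rho_{n+1}\lesssim s^3$.

By (2.2), $\operatorname{res}(x_n)\lesssim s^3$, so $\operatorname{dist}(x_n,V_1)\lesssim s^2$. Comparing $x_n$ with its projection on $V_1$ gives

$$\|T^nx_n-T^Nx_n\|\lesssim s^2+Ms^{13}\lesssim s^2.$$

Hence $\|L_2x_n\|\lesssim s^2$, and the projection $v$ of $x_n$ on $V_2$ satisfies $\|x_n-v\|\lesssim s$.

For $n\le k\le N$ we have $\|T^kGv-v\|\lesssim Ms^{13}$. Therefore

$$\|x_{k+1}-v\|\le\|x_k-v\|+O(Ms^{13}+\alpha_k).$$

Since $M^2s^{13}\lesssim s$, both $x_N$ and $x_{N+1}$ lie within $O(s)$ of $v$. As $s\le N^{-13^{-2d-1}}$, the upper bound follows. The last assertion follows from the two bounds and the monotonicity of $\mathcal W_d(N)$ in $d$. $\square$

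**Theorem 3.4.** *Fix constant parameters. Let $\alpha_n\in(0,1-\beta)$ be any sequence with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. There is $c>0$ such that, for infinitely many $N$, some finite-dimensional orthogonal instance with $\|u\|=1$ satisfies (C1)–(C4) and*

$$\|x_{N+1}-x_N\|\ge c,\qquad\|x_N-Tx_N\|\ge c.$$

*Proof.* Call $\sum_{n\in I}\alpha_n$ the mass of $I$. Given a large $n_0$, let $[n_1,n_1+L_0)$ be a shortest interval in $[n_0,\infty)$ of mass at least $4$. Its mass is at most $5$, and $L_0\to\infty$ as $n_0\to\infty$.

The next $L_0-1$ indices have mass less than $4$. For large $n_0$, they therefore contain an interval of length $\lceil(2L_0)^{0.98}\rceil$ and mass at most $1/100$. Let $N-1$ be its last index, and put $W_N=[n_1,N)$ and $L=N-n_1\le2L_0$.

Take $\tau=L^{2/3}$ if $N\ge L^{1.3}$, and $\tau=N^{1/1.35}$ otherwise. In both cases $L\le\tau^{1.5}$ and $10\tau\le L^{0.98}$. Proposition 3.2 applies with $\mathcal N=\{N\}$ and $\Lambda=9$. Choosing $\ell$ maximal gives the two lower bounds.

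It remains to verify (C4). Let $z$ be the projection of $u$ on the subspace $\Omega$. The nonexpansive linear maps $T$ and $G$ fix $\Omega$ pointwise, so they preserve $\Omega^\perp$. Thus $x_n-z\in\Omega^\perp$. In finite dimension, $\operatorname{res}$ is a norm on $\Omega^\perp$. By (2.2) and (2.3),

$$\|x_{n+2}-z\|^2\le(1-c')\|x_n-z\|^2+o(1)$$

for some $c'\in(0,1)$ depending on the instance. Hence $x_n\to z$, and (C4) holds. $\square$

**Remark 3.5.** We compare these results with earlier ones and record their limits.

(i) The lower bounds are caused by the power $T^n$. Suppose that $T$ is nonexpansive, the parameters are constant, and $T^n$ is replaced by $T$ in (1.2), as in [12]. Then

$$\|x_{n+1}-x_n\|\le(1-(1-\delta)\alpha_n)\|x_n-x_{n-1}\|+O(|\alpha_n-\alpha_{n-1}|).$$

As in [10], this gives the rate $O(1/n)$ for $\alpha_n=a/(n+n_0)$ with $(1-\delta)a>1$.

(ii) Theorem 3.1(a) is proved only when $f$ is a gradient. For a general contraction, (H) and Lemma 2.3 still give $\sum_{n\in I_j}\|x_{n+1}-x_n\|^2=O(1)$. So the power $n^{-1/2}$ in the example below is optimal for all contractions.

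(iii) Our examples need an operator $A$ that does not commute with $T$. They do not decide whether Schu's iteration of a single mapping, studied in [5, 6], has a uniform rate.

Every orthogonal instance is a VIP on $C=H$, and $B=0$ is then the normal cone operator of $C$. Thus Theorem 3.1 also describes the projection method of [2, Corollary 3.3].

**Corollary 3.6.** *Assume (H) and fix constant parameters. Consider (1.2) with $J_\lambda=P_C$, over all Hilbert space problems satisfying (C1)–(C4) in which $f$ is a gradient. A nonnegative sequence $\xi$ satisfies $\|x_{n+1}-x_n\|\ge\xi_n$ for all large $n$ in some such problem if and only if $\mathcal E(\xi)<\infty$.*

We close with an illustration. For $\xi_n=n^{-1/2}(\log\log n)^{-s}$, the $k$-th term of $\mathcal E(\xi)$ has order $k^{-2s}$. Hence, within the class of Corollary 3.6, a problem with

$$\|x_{n+1}-x_n\|\ge\frac1{\sqrt n\,(\log\log n)^s}\qquad\text{for all large }n$$

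exists exactly when $s>1/2$. The same threshold governs the much larger bound $\|x_{n+1}-x_n\|\ge(\log\log n)^{-s}$, required at every large power of two. Finally, any positive null sequence has a subsequence that is square summable. So, along a subsequence of indices, the increments of a single linear problem can exceed any prescribed null sequence.
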